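\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{Def}{Definition}
\newtheorem{exa}{Example}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\meven}{m^*_{\mathrm{even}}}

\begin{document}

\title{Linear Boolean classification for wide annuli:\\ a proof by deleting columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $m^*(a,b,n)$ be the least rank of a binary matrix with $n$ columns whose kernel has no vector of Hamming weight in $[a,b]$. Abbe, Alon, Bandeira and Sandon proved that $m^*(a,b,n)=m^*(1,b,n-a+1)$ whenever $1\le a\le b\le n$ and $b\ge 2a-2$. This note proves their theorem in a few lines. For one inequality, append $a-1$ zero columns. For the other, delete a largest set of at most $b$ columns that sum to zero. The proof needs no induction, Gaussian elimination or case analysis, and it works over any field. A variant shows that when $a$ and $b$ are even, the binary identity holds for $b\ge 2a-4$, and still holds if only the even weights in $[a,b]$ are forbidden.
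\end{abstract}

\section{Introduction}
An unknown vector $x\in\F_2^n$ lies in one of two given disjoint sets $S_1$ and $S_2$. We may ask for the parities of some subsets of its coordinates, all chosen in advance, and we want to name the set using as few queries as possible. This is the {\it linear Boolean classification} problem of \cite{isit,aabs}.

\begin{exa}\label{golay}
Let $n=26$. The vectors of $S_1$ have at most one nonzero coordinate, and those of $S_2$ have exactly five.
\end{exa}

Write the queries as the rows of a matrix $M$. They succeed exactly when $\ker(M)$ misses the sumset $S_1+S_2$, which here consists of the vectors of weight $4$, $5$ or $6$. One strategy is to ignore three coordinates and to apply the $11$ parity checks of the Golay code, which has distance $7$, to the other $23$. This works because a vector of the sumset has between $1$ and $6$ ones on those $23$ coordinates.

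Could ten queries suffice? Not if three coordinates are ignored: the $2^{11}$ vectors of weight at most $3$ on the other $23$ coordinates would then all need different answers. It remains to see that nothing is gained by using all $26$ coordinates. The reason is that in {\it every} successful matrix, some three columns can be deleted so as to leave a parity-check matrix of a code of distance at least $7$.

\subsection{Results}
Write $m^*(a,b,n)$ for the least number of queries when the sumset is the annulus of vectors of weight in $[a,b]$. The main theorem of Abbe, Alon, Bandeira and Sandon \cite[Proposition 1]{aabs} is that
\begin{align}
m^*(a,b,n)=m^*(1,b,n-a+1) \label{identity}
\end{align}
for all $1\le a\le b\le n$ with $b\ge 2a-2$. We give a short, self-contained proof in this whole range (Proposition \ref{main}).

The same argument yields two further statements. For all $1\le a\le b\le n$, it gives the lower bound $m^*(a,b,n)\ge m^*(1,b-a+1,n-a+1)$ (Proposition \ref{general}). For even $a$ and $b$, it gives \eqref{identity} under the weaker condition $b\ge 2a-4$, even when only even weights are forbidden (Proposition \ref{even}). Section \ref{counter} shows that the deletion step can fail when $b=2a-3$.

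\subsection{Background on earlier proofs}
Finding a largest subspace that avoids a given set is ``the critical problem'' of Crapo and Rota \cite{crapo-rota}. For an annulus with $a=1$, it asks for the best linear code of distance at least $b+1$; see \cite{ms}. For $a=b$, it asks for the best code with one forbidden weight; see \cite{enomoto,bcz,sidorenko}.

The proof of \eqref{identity} in \cite{aabs} works with the kernel dimension $k(a,b,n)=n-m^*(a,b,n)$. It takes a {\it sparsest} nonzero vector of the kernel, splits into cases according to its weight, and uses Gaussian elimination to obtain the recursion
\[
k(a,b,n)\le\max_{1\le s\le a-1}\,[\,s+k(a-s,b,n-s)\,],
\]
which is then solved by strong induction on $a$.

Remark 2 of \cite{aabs} is the closest precursor of our proof. It notes that when $b\ge 2a-2$, two vectors of weight below $a$ have a sum of weight at most $b$, and says, without details, that this leads to another proof. (We have not seen the full text of the conference version \cite{isit}, which may say more.) The natural way to complete the remark has four steps. One shows that the kernel vectors of weight below $a$ form a subspace, bounds its dimension by $a-1$, finds $a-1$ coordinates on which it projects injectively, and counts dimensions after shortening the kernel on these coordinates.

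We use the hypothesis through the same inequality, but apply it to a {\it heaviest} kernel vector of weight at most $b$. Its support tells us directly which columns to delete, so neither the recursion nor the auxiliary subspace is needed. This kind of extremal choice is not new. It is the reason why the vertices of a maximal matching cover all edges of a graph, and removing a longest zero-sum subsequence of bounded length is a standard device in zero-sum theory (see \cite{gao-geroldinger} for a survey of that field). Viewing a parity-check matrix as a sequence of group elements is also standard, and Sidorenko \cite{sidorenko} does so for codes with a forbidden weight. Our contribution is the observation that this one choice proves the whole lower bound in \eqref{identity}. The construction for the upper bound is that of \cite[Proposition 2]{aabs}.

\section{Preliminaries}
Matrices are over $\F_2$ unless stated otherwise, and $w(x)$ is the Hamming weight of $x$.

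\begin{Def}
For integers $1\le a\le b$ and $n\ge1$, let $m^*(a,b,n)$ be the least rank of a matrix $M$ with $n$ columns such that $Mx\ne0$ whenever $a\le w(x)\le b$.
\end{Def}

We allow $b$ to exceed the number of columns, as it may on the right side of \eqref{identity}.

\begin{Def}
A set of columns of a matrix is zero-sum if these columns add up to $0$. Columns are identified by their positions, so equal columns count separately. The empty set is zero-sum.
\end{Def}

\noindent We will use the following immediate facts.
\begin{itemize}
\item The zero-sum sets are the supports of the kernel vectors. Thus $m^*(a,b,n)$ is the least rank of a matrix with $n$ columns and no zero-sum set of size in $[a,b]$.
\item The union of two disjoint zero-sum sets is zero-sum.
\item Deleting columns, or appending zero columns, does not increase the rank.
\end{itemize}

\section{Results}

\begin{prop}[Abbe, Alon, Bandeira and Sandon]\label{main}
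If $1\le a\le b\le n$ and $b\ge 2a-2$, then
\[
m^*(a,b,n)=m^*(1,b,n-a+1).
\]
\end{prop}

The proof turns a matrix for either side into a matrix for the other, by appending or deleting $a-1$ columns.

\begin{proof}
{\it Upper bound.} Take a matrix with $n-a+1$ columns and no zero-sum set of size in $[1,b]$, and append $a-1$ zero columns. Any set of between $a$ and $b$ columns contains between $1$ and $b$ of the original ones, so it is not zero-sum. Hence $m^*(a,b,n)\le m^*(1,b,n-a+1)$.

{\it Lower bound.} Let $M$ have $n$ columns and no zero-sum set of size in $[a,b]$. Every zero-sum set of size at most $b$ then has size at most $a-1$. Let $Z$ be a largest such set, possibly empty, and delete $a-1$ columns that include $Z$. If $Y$ is a zero-sum set of at most $b$ of the remaining columns, then $Y\cup Z$ is zero-sum and
\begin{align}
|Y\cup Z|=|Y|+|Z|\le 2a-2\le b, \label{key}
\end{align}
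so $Y$ is empty by the choice of $Z$. The remaining $n-a+1$ columns therefore have no zero-sum set of size in $[1,b]$, and $\rank(M)\ge m^*(1,b,n-a+1)$.
\end{proof}

In Example \ref{golay}, this gives $m^*(4,6,26)=m^*(1,6,23)=11$. The rest of this section records what else the argument gives.

\begin{remark}
The proof adds only sets that are disjoint. It therefore holds word for word over any field, if ``zero-sum set'' is read as ``support of a kernel vector''. It also applies to sequences in an abelian group. For $1\le a\le b$ with $b\ge 2a-2$, the supremum of the lengths of sequences with no zero-sum subsequence of length in $[a,b]$ equals $a-1$ plus the corresponding supremum for $[1,b]$.
\end{remark}

Without the condition $b\ge 2a-2$, the deletion still leaves a code, with a weaker guarantee on its distance. (Compare \cite[Remark 1]{aabs}, where the threshold $b-a+1$ also appears.)

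\begin{prop}\label{general}
For all $1\le a\le b\le n$,
\[
m^*(1,b-a+1,n-a+1)\le m^*(a,b,n)\le m^*(1,b,n-a+1).
\]
\end{prop}

\begin{proof}
The previous proof uses $b\ge 2a-2$ only in \eqref{key}. If $|Y|\le b-a+1$, then $|Y|+|Z|\le b$ holds without this condition, and again $Y$ is empty.
\end{proof}

When all weights in $S_1\cup S_2$ have the same parity, the sumset contains only vectors of even weight. So let $\meven(a,b,n)$ be the least rank of a binary matrix with $n$ columns and no zero-sum set of {\it even} size in $[a,b]$.

\begin{prop}\label{even}
If $a$ and $b$ are even, $2\le a\le b\le n$ and $b\ge 2a-4$, then
\[
\meven(a,b,n)=m^*(a,b,n)=m^*(1,b,n-a+1).
\]
\end{prop}

The cases $a=2$ and $a=b=4$ are, in other notation, in \cite[Theorems 5.1, 5.2 and 5.6]{sidorenko}. The translation step below is the one used for Theorem 5.2 there.

\begin{proof}
We have $\meven(a,b,n)\le m^*(a,b,n)\le m^*(1,b,n-a+1)$, by definition and by Proposition \ref{general}.

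Conversely, let $M$ have $n$ columns and no zero-sum set of even size in $[a,b]$. Every zero-sum set of even size at most $b$ then has size at most $a-2$. Let $Z$ be a largest such set, and delete $a-2$ columns that include $Z$. The remaining $n-a+2$ columns contain no nonempty zero-sum set of even size at most $b$, since its union with $Z$ would be a larger zero-sum set of even size at most $2a-4\le b$.

Now remove one of the remaining columns, say $c$, and add it to each of the other $n-a+1$. The resulting matrix $M'$ has its columns in the column space of $M$. Suppose that $M'$ has a zero-sum set $Y$ with $1\le|Y|\le b$. If $|Y|$ is even, then $Y$ is zero-sum in $M$. If $|Y|$ is odd, then $Y\cup\{c\}$ is zero-sum in $M$, and its size is at most $b$ because $b$ is even. Both possibilities contradict the previous paragraph. Hence $\rank(M)\ge\rank(M')\ge m^*(1,b,n-a+1)$.
\end{proof}

For instance, let the two classes be the vectors of weight $s$ and those of weight $t$, where $s<t$ have the same parity and $s+t\le n$. The sumset consists of the vectors of even weight in $[t-s,t+s]$. If $t\le 3s+4$, the least number of queries is therefore exactly $m^*(1,s+t,n-t+s+1)$.

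\section{A counter-example to the deletion step for narrower annuli}\label{counter}
The deletion in Proposition \ref{main} works for every matrix that avoids the annulus, whether optimal or not. In this form it needs $b\ge 2a-2$.

\begin{prop}\label{blocks}
For every $a\ge3$, there is a matrix with no zero-sum set of size in $[a,2a-3]$ in which some zero-sum set of size $a-1$ survives the deletion of any $a-1$ columns.
\end{prop}

\begin{proof}
Split $n=a(a-1)$ coordinates into $a$ blocks of size $a-1$, and take a matrix whose kernel is spanned by the indicator vectors of the blocks. Its zero-sum sets are the unions of blocks. Their sizes are multiples of $a-1$, and so lie outside $[a,2a-3]$. Deleting $a-1$ columns leaves at least one block intact.
\end{proof}

This is a limit on the method, and does not by itself refute \eqref{identity}. For $a=b=3$ and $n\ge4$, the identity does fail, by the parity example of \cite{aabs}. Indeed, the all-ones row gives $m^*(3,3,n)\le1$, whereas $m^*(1,3,n-2)\ge2$ because two distinct nonzero binary columns are independent.

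\section{Future work}
Conjecture 3 of \cite{aabs} asserts that \eqref{identity} holds up to $o(n)$ when $a=\alpha n$ and $b=\beta n$ for fixed $\alpha<\beta$. Proposition \ref{main} covers $\beta\ge2\alpha$, and we do not settle the range $\alpha<\beta<2\alpha$. There the conjecture says that the upper bound in Proposition \ref{general} is asymptotically the correct one. It would also be interesting to determine for which $a\ge4$ the exact identity holds at $b=2a-3$. By Proposition \ref{blocks}, a proof would have to do more than delete columns from an arbitrary matrix.

\end{document}
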